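# Averaging of Decomposable Graphs by Symmetric Arithmetic Circuits: Base 3 Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Kangas, Niinimäki, and Koivisto (UAI 2015) showed that subtraction reduces the cost of Bayesian averaging over decomposable graphs on $n$ nodes from $O(4^n)$ to $O(n^33^n)$ operations. We prove that the base 3 is optimal for circuits that accept arbitrary positive local scores and treat the nodes symmetrically. The circuits may have any depth and may use subtraction, division, logarithms, and any other smooth operations. They need $\Omega(3^n/n)$ gates to compute the normalizing constant or the edge posterior probabilities. We also give a symmetric version of the algorithm of Kangas et al., which shows that the optimal orbit size for their normalizing constant is $\Theta(3^n/n)$. Little symmetry is needed for the lower bound: if the nodes are divided into $o(n)$ blocks and the circuit is symmetric only within each block, it still needs $3^{n-o(n)}$ gates. The proofs use no complexity-theoretic hypothesis.

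## 1 INTRODUCTION

Bayesian learning of a *decomposable graphical model* leads to sums over all decomposable graphs on $n$ nodes. Under standard priors, each term is a product of local scores of cliques and separators (Dawid and Lauritzen 1993). The input thus consists of $O(2^n)$ numbers.

Kangas et al. (2014) found the largest term in $O(4^n)$ time by dynamic programming (DP). Kangas et al. (2015) computed the sum in $O(n^33^n)$ time, with each graph weighted by its number of rooted junction trees. The gain comes from fast subset convolution (Björklund et al. 2007), and hence from subtraction. They asked whether significantly faster algorithms exist. We know of no published lower bound with a base larger than 2, the base of the input size.

The usual tools are poorly suited to this question. Lower bounds for subtraction-free computation exclude the very algorithm we want to assess. Conditional bounds are only as safe as their hypotheses, and a refutation of the Set Cover Conjecture, a natural candidate here, was recently announced (Chen et al. 2026). Rank bounds for tensor networks (Austrin et al. 2022) allow subtraction but concern a single order of contraction. A circuit can combine several orders and let their errors cancel.

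In this paper we answer the question for *symmetric circuits*, whose wiring is unchanged when the nodes are relabeled. We first show that the $O(n^33^n)$ algorithm can be made symmetric at no asymptotic cost (Sect. 3). We then prove that every symmetric circuit with smooth gates needs $\Omega(3^n/n)$ gates (Sect. 4). More generally, a circuit may divide the nodes into blocks and treat different blocks differently. If it is symmetric within each block, the base of our lower bound tends to 3 as the average block size grows.

Symmetric arithmetic circuits were introduced by Dawar and Wilsenach (2020). They proved that such circuits for the permanent cannot have size $2^{o(n)}$, without determining the optimal base. Dawar et al. (2025) characterized polynomial orbit size for polynomials in the entries of a matrix. Landsberg and Ressayre (2017) proved exponential bounds in the different model of equivariant determinantal representations. From the work on symmetric circuits we take the model, and the principle that a gate with a small orbit has a highly structured stabilizer (Anderson and Dawar 2017).

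To obtain the exact base we replace the customary indistinguishability games by a linear functional. The functional is nonzero on a quartic polynomial contained in the sum over graphs, but it vanishes on everything a small symmetric circuit computes. Its construction (Sect. 5) combines the known invariants of $2\times2\times2\times2$ arrays (Luque and Thibon 2003) with a new interpolation lemma. Section 6 discusses what remains open.

## 2 PRELIMINARIES

We refer to Lauritzen (1996) for decomposable graphs and to Dixon and Mortimer (1996) for permutation groups.

### 2.1 DECOMPOSABLE GRAPHS AND MARGINALS

Let $V$ be a set of $n$ nodes. A *clique* of a graph on $V$ is a maximal complete set. The graph is *decomposable* if its cliques can be arranged in a *junction tree*, in which the intersection of any two cliques lies in every clique on the path between them. The intersections of adjacent cliques are the *separators*. Their multiset does not depend on the tree.

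The inputs are numbers $x_C$ and $y_S$, for $C,S\subseteq V$. Here $x_C$ is the score of $C$ as a clique, and $y_S$ is the reciprocal of the score of $S$ as a separator. Let $\rho$ be a fixed positive function on decomposable graphs that takes equal values on isomorphic graphs. The *marginal* is
$$Z_\rho=\sum_G\rho(G)\prod_{C\text{ clique of }G}x_C\prod_{S\text{ separator of }G}y_S .$$
The *posterior probability* of an edge is the sum over the graphs containing that edge, divided by $Z_\rho$.

The uniform prior corresponds to $\rho=1$. Kangas et al. (2015) use $\rho=\tau\kappa$, where $\tau(G)$ counts the junction trees of $G$ and $\kappa(G)$ its cliques.

### 2.2 SYMMETRIC CIRCUITS

**Definition 1** (smooth circuit). A *smooth circuit* is a finite directed acyclic graph of gates. Each input labels one source, and the other sources are real constants. Every remaining gate applies a $C^\infty$ function with an open domain to a list of gates. The list may have any length. It may be declared *unordered* if the function is invariant under permutations of its arguments. Every gate must be defined whenever all inputs are positive. The circuit *computes* a function if some gate equals that function on all positive inputs.

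Ordinary arithmetic circuits, with sum and product gates of unbounded fan-in, are a special case.

An *automorphism* is a permutation of the gates that maps inputs to inputs and preserves the constants, the functions, the wires, and the order of every ordered list. It *extends* a permutation $\sigma$ of $V$ if it sends each $x_C$ to $x_{\sigma C}$ and each $y_S$ to $y_{\sigma S}$.

**Definition 2** (symmetry, orbit size). Let $\Gamma\le\mathrm{Sym}(V)$. A circuit is *$\Gamma$-symmetric* if it has a group of automorphisms whose members extend exactly the permutations in $\Gamma$. Its *orbit size* is the size of the largest orbit of gates under this group. If there are several such groups, we take the smallest value.

The orbit size is at most the number of gates. Throughout, $V$ is partitioned into nonempty *blocks* $V_1,\dots,V_B$ of sizes $n_1,\dots,n_B$, and
$$\Gamma=\mathrm{Sym}(V_1)\times\dots\times\mathrm{Sym}(V_B).$$
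The case $B=1$ is *full symmetry*.

### 2.3 DOMINANCE

Let $\nu$ and $\mu$ be lists of nonnegative integers with the same sum $m$. We say that $\mu$ *dominates* $\nu$ if, for every $p$, the $p$ largest entries of $\mu$ sum to at least the $p$ largest entries of $\nu$. Write $\binom m\nu=m!/\prod_j\nu_j!$. Since the factorial is log-convex,
$$\mu\text{ dominates }\nu\quad\Longrightarrow\quad\binom m\nu\ge\binom m\mu. \tag{1}$$

## 3 A SYMMETRIC ALGORITHM

We first check that the model contains a version of the known algorithm.

**Theorem 1.** *The marginal $Z_{\tau\kappa}$ is computed by a fully symmetric circuit with $O(n^23^n)$ sum and product gates and $O(n^33^n)$ wires. As a $\Gamma$-symmetric circuit, it has orbit size at most $\prod_b (c'\,3^{n_b}/n_b)$, where $c'$ is an absolute constant.*

*Proof.* Kangas et al. (2015) show that $Z_{\tau\kappa}=f(\varnothing,V)$, where $g(C,\varnothing)=1$ and, for disjoint arguments,
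$$
\begin{aligned}
f(S,R)&=\sum_{S\subsetneq C\subseteq S\cup R}x_C\,g(C,R\setminus C),\\
g(C,U)&=\sum_{\min U\in R\subseteq U}h(C,R)\,g(C,U\setminus R),\\
h(C,R)&=\sum_{S\subsetneq C}y_S\,f(S,R).
\end{aligned}
$$
Their evaluation uses the order of the nodes, both in $\min U$ and in the fast transforms. We remove both uses.

Put $f_0(C,U)=x_Cg(C,U)$ and $h_0(S,R)=y_Sf(S,R)$, and for $i\ge1$ let
$$f_i(S,R)=\frac1i\sum_{v\in R}f_{i-1}(S\cup\{v\},R\setminus\{v\}),\qquad h_i(C,R)=\frac1i\sum_{v\in C}h_{i-1}(C\setminus\{v\},R).$$
These collect the terms with $|C\setminus S|=i$, so $f=\sum_{i\ge1}f_i$ and $h=\sum_{i\ge1}h_i$.

The value $g(C,U)$ is the sum of $\prod_R h(C,R)$ over the partitions of $U$ into parts $R$. Marking an arbitrary element of $U$ gives
$$|U|\,g(C,U)=\sum_{\varnothing\ne R\subseteq U}|R|\,h(C,R)\,g(C,U\setminus R).$$
Let $\hat h_i(C,Y)$ be the sum of $h(C,R)$ over the $i$-element subsets $R$ of $Y$, and define $\hat g_i$ likewise. For $|Y|>i$ we have
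$$\hat h_i(C,Y)=\frac1{|Y|-i}\sum_{v\in Y}\hat h_i(C,Y\setminus\{v\}), \tag{2}$$
and similarly for $\hat g_i$. By inclusion–exclusion, for $|U|=j\ge1$,
$$g(C,U)=\frac1j\sum_{Y\subseteq U}(-1)^{j-|Y|}\sum_{i=1}^j i\,\hat h_i(C,Y)\,\hat g_{j-i}(C,Y).$$
Split the outer sum according to $|Y|$ and evaluate each piece as in (2).

Computing $f$, $h$, and $g$ in turn, by increasing size of the second argument, gives an acyclic circuit. Each of the $3^n$ disjoint pairs of sets indexes $O(n^2)$ gates of fan-in $O(n)$. A permutation of $V$ acts on a gate through its pair. An orbit under $\Gamma$ therefore has size at most a product of trinomial coefficients, one per block, and each is $O(3^{n_b}/n_b)$. □

## 4 THE LOWER BOUND

Our main result matches this orbit size up to a constant factor per block.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for every positive, isomorphism-invariant $\rho$. A $\Gamma$-symmetric smooth circuit that computes $Z_\rho$, or $\log Z_\rho$, or the posterior probability of an edge has orbit size at least*
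$$\prod_{b=1}^B\frac{c\,3^{n_b}}{n_b}.$$

**Corollary 3.** *The least orbit size of a fully symmetric smooth circuit for $Z_{\tau\kappa}$ is $\Theta(3^n/n)$. If the average block size is $\bar n=n/B$, every circuit as in Theorem 2 has at least $\big(3(c/\bar n)^{1/\bar n}\big)^n$ gates. This is $3^{n-o(n)}$ when $B=o(n)$.*

*Proof.* The first claim combines Theorems 1 and 2. For the others use $\prod_b n_b\le\bar n^{B}$. □

We prove Theorem 2 in Sections 4.1–4.5, deferring one lemma to Sect. 5.

### 4.1 SUNFLOWERS

Let $n_0$ be a sufficiently large absolute constant. In every block with $n_b\ge n_0$, choose a subset $W_b$ of size
$$m_b=66k_b+6,\qquad n_b-73\le m_b\le n_b-8,$$
with $k_b$ a positive integer. If the task concerns an edge, let these subsets avoid its endpoints. Put $W=\bigcup_bW_b$ and $\Gamma_W=\prod_b\mathrm{Sym}(W_b)\le\Gamma$.

From now on $b$ ranges over these blocks only. It suffices to prove the bound $\prod_b(c_2\,3^{m_b}/m_b)$ for some absolute $c_2>0$, since decreasing $c$ accounts for the omitted nodes and blocks. If there are no such blocks, the bound is trivial.

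At least eight nodes lie outside $W$. Name four of them $q_1,\dots,q_4$, and divide the rest into nonempty sets $P_1,\dots,P_4$. If the task concerns an edge, put one endpoint in $P_1$ and the other in $P_2$.

Call a subset of $W$ a *half*, respectively a *third*, if it contains exactly that fraction of each $W_b$. A *sunflower* is a tuple $X=(X_1,\dots,X_4)$ of halves such that every node of $W$ lies in exactly one or in all four of them. Counting shows that their common intersection is a third. Introduce a variable $\xi_i(Y)$ for each $i\in\{1,\dots,4\}$ and $Y\subseteq W$, and let
$$T=\sum_{X\text{ sunflower}}\xi_1(X_1)\,\xi_2(X_2)\,\xi_3(X_3)\,\xi_4(X_4).$$

Define an input $\theta(\xi)$ as follows, with all unlisted entries zero:

- $x_V=1$.
- For every third $C$, the *hub* $C\cup\{q_1,\dots,q_4\}$ has $x=1$.
- For every half $Y$ and every $i$, the *petal* $Y\cup\{q_i\}\cup P_i$ of type $i$ has $x=\xi_i(Y)$.
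- For every third $C$ and every $i$, the set $C\cup\{q_i\}$ has $y=1$.

**Lemma 4.** *There are constants $\rho_0,\rho_1>0$ such that $Z_\rho(\theta(\xi))=\rho_0+\rho_1T$. An edge between $P_1$ and $P_2$ has posterior probability $\rho_0/(\rho_0+\rho_1T)$.*

*Proof.* The complete graph contributes a constant $\rho_0$. Consider a junction tree of any other contributing graph. Its cliques are hubs and petals. Each separator contains exactly one $q_i$ and no node of any $P_i$. By the junction property, there is at most one hub and at most one petal of each type. All four types occur, since the cliques cover $V$.

Petals of different types share no $q_i$, so they are not adjacent. The tree is therefore a star centered at a hub. Let $C$ and $X_1,\dots,X_4$ be the intersections of the hub and the petals with $W$. Each $C\cap X_i$ must be a third, whence $C\subseteq X_i$. The junction property gives $X_i\cap X_j=C$ for $i\ne j$, and the $X_i$ cover $W$. Thus $X$ is a sunflower.

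Conversely, each sunflower determines one such graph. These graphs are isomorphic, and none has an edge between $P_1$ and $P_2$. □

The polynomial $T$ explains the base. Any two members of a sunflower divide $W$ into three equal parts: their intersection, their symmetric difference, and the rest. The other two members determine the same three parts. So, for a single block of size $m$, each of the three ways to pair up the four arguments turns $T$ into a matrix of rank $\Theta(3^m/m)$.

These ranks alone do not give a lower bound. Take $\big(\sum_Y\xi_1(Y)\xi_2(Y)\big)\big(\sum_Y\xi_3(Y)\xi_4(Y)\big)$ and add its analogues for the other two pairings. All three ranks are $\Theta(4^m)$, yet $O(2^m)$ gates suffice (cf. Brand et al. 2026). We must handle the three pairings simultaneously.

### 4.2 CHEAP PRODUCTS

Fix a $\Gamma$-symmetric smooth circuit of orbit size $N$. The group $\Gamma_W$ acts on polynomials by $\xi_i(Y)\mapsto\xi_i(\sigma Y)$. Call a product $\ell\ell'$ of two linear forms *cheap* if some subgroup of index at most $N$ in $\Gamma_W$ fixes both forms. Let $\mathcal I$ be the ideal of $\mathbb R[\xi]$ generated by the cheap products and the monomials of degree five.

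For $\eta>0$, run the circuit on $\theta(\xi)+\eta$, where $\eta$ is added to every input. Near $\xi=0$ each gate is a smooth function of $\xi$. By its *Taylor polynomial* we mean the one of order four at $\xi=0$.

**Lemma 5.** *Modulo $\mathcal I$, the Taylor polynomial of every gate equals its constant and linear part.*

*Proof.* Consider the automorphisms in Definition 2 that extend members of $\Gamma_W$. For a gate $g$, let $K_g\le\Gamma_W$ be the image of its stabilizer. This subgroup has index at most $N$.

Write $a_g+\ell_g$ for the constant and linear part of $g$. The definition of $\theta$ is invariant under $\Gamma_W$. Hence an automorphism extending $\sigma$ sends $g$ to a gate whose constant and linear part is $a_g+\sigma\ell_g$. In particular, $K_g$ fixes $\ell_g$, so $\ell_g^2\in\mathcal I$.

We use induction, the claim being clear for sources. Group the argument positions of a gate $g$ as follows. If its list is ordered, each position is its own group. Otherwise, two positions belong to the same group when their gates have the same constant part. For each group $O$, the sum $\ell_O$ of the linear parts at its positions is fixed by $K_g$. Hence every product $\ell_O\ell_{O'}$ is cheap, including when $O=O'$.

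By the chain rule and induction, the Taylor polynomial of $g$ is congruent to a polynomial in the linear parts $\ell_h$ of its arguments, and this polynomial is symmetric within each group. Since $\ell_h^2\equiv0$, we may discard all monomials with a repeated position. What remains is a polynomial in the elementary symmetric polynomials of the groups. Again because $\ell_h^2\equiv0$, the $j$th elementary symmetric polynomial of $O$ is congruent to $\ell_O^j/j!$. We are left with a polynomial in the $\ell_O$, and its terms of degree at least two lie in $\mathcal I$. □

### 4.3 A CERTIFICATE

We want a linear functional that vanishes on $\mathcal I$ but not on $T$. In this subsection $W$ is a single set $W_b$, and
$$k\ge1,\qquad d=11k+1,\qquad |W|=m=6d.$$
Call a pair of nonnegative integers $(r,s)$ with $r+s\le d$ *admissible* if
$$r+s\ge5k,\qquad r+2s\ge8k,\qquad r+5s\ge11k. \tag{3}$$
Associate with it the nonincreasing list
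$$\mu(r,s)=(3d-r-s,\ 3d-r-s,\ 2r+s,\ s).$$
Call a partition of $W$ *fine* if its list of part sizes is dominated by $\mu(r,s)$ for some admissible pair. Otherwise call it *coarse*.

**Lemma 6.** *There is an absolute constant $c_1>0$ such that $\binom{m}{\mu(r,s)}\ge c_13^m/m$ for every admissible pair. Moreover, the third entry of $\mu(r,s)$ is at least $m/15$.*

*Proof.* The third entry is at least $r+s\ge5k\ge m/15$.

Extend the factorial by the gamma function. Then $\log\binom m{\mu(r,s)}$ is concave in $(r,s)$, so it suffices to check the six vertices of the polygon of admissible pairs.

At $(11k,0)$ and $(d,0)$, the first three entries are $m/3+O(1)$ and the last is zero. Stirling's formula gives $\Theta(3^m/m)$. The other vertices are as follows.

| $(r,s)$ | $\mu(r,s)$, up to $O(1)$ | entropy of the proportions, in bits |
|---|---|---|
| $(0,5k)$ | $k(28,28,5,5)$ | $>1.61$ |
| $(2k,3k)$ | $k(28,28,7,3)$ | $>1.59$ |
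| $(6k,k)$ | $k(26,26,13,1)$ | $>1.61$ |
| $(0,d)$ | $k(22,22,11,11)$ | $>1.91$ |

Since $\log_23<1.585$, these four coefficients grow faster than $3^m$. □

**Lemma 7** (certificate). *There are real numbers $\Lambda_X$, indexed by the 4-tuples $X$ of subsets of $W$, with the following properties.*

*(a) The sum of $\Lambda_X$ over the sunflowers is nonzero.*

*(b) Fix a coarse partition of $W$. Suppose $\alpha(Y)$ and $\alpha'(Y)$ depend only on the sizes of the intersections of $Y$ with its parts. Then, for every function $\gamma$,*
$$\sum_X\Lambda_X\,\alpha(X_1)\,\alpha'(X_2)\,\gamma(X_3,X_4)=0. \tag{4}$$
*The same holds for every other assignment of $X_1,\dots,X_4$ to the four arguments.*

We prove this lemma in Sect. 5.

### 4.4 SUBGROUPS OF SMALL INDEX

To apply the certificate, we must extract a coarse partition from a subgroup. For $L\le\mathrm{Sym}(m)$, join two points if some 3-cycle in $L$ moves both, and call the connected components the *classes* of $L$. Since 3-cycles with connected supports generate an alternating group, $L$ contains $\mathrm{Alt}(\Omega)$ for each class $\Omega$. Any permutation normalizing $L$ permutes its classes.

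**Lemma 8.** *There is an absolute constant $\delta>0$ such that, if $L\le\mathrm{Sym}(m)$ has index at most $9^m$, its classes of size less than $\delta m$ cover at most $m/15$ points.*

*Proof.* Let there be $a$ classes, and let $Y$ contain one point from each. The group $L_Y=L\cap\mathrm{Sym}(Y)$ has no 3-cycle, and its index in $\mathrm{Sym}(Y)$ is at most $9^m$.

We recall the argument of Bochert (1889). Let $E\subseteq Y$ be a smallest set whose pointwise stabilizer in $L_Y$ is trivial. Suppose $|E|>a/2$. By minimality, some nonidentity element fixes $Y\setminus E$ pointwise. Let it move $v\in E$. Another nonidentity element fixes $E\setminus\{v\}$ pointwise, and it must move $v$. The two supports meet only in $v$, so the commutator is a 3-cycle, a contradiction.

Thus $|E|\le a/2$. Elements of $L_Y$ are determined by their values on $E$, so the index of $L_Y$ is at least $\lceil a/2\rceil!$. It follows that $a!\le2^a(\lceil a/2\rceil!)^2\le162^m$.

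If the small classes cover $R$ points, then $|L|\le a!\,(m-R)!\,(\delta m)^R$. Using $m!/(m-R)!\ge(m/e)^R$, we obtain
$$9^m\ge162^{-m}(e\delta)^{-R}.$$
For $\delta=1458^{-15}/e$ this gives $R\le m/15$. □

We take $n_0$ so large that $\delta m_b\ge5$ for all $b$, and put $c_2=\min\{1,\ c_1/\lceil1/\delta\rceil!\}$.

**Lemma 9.** *Suppose $K\le\Gamma_W$ has index less than $\prod_b(c_2\,3^{m_b}/m_b)$. Then some $W_b$ has a coarse partition in which every non-singleton part $\Omega$ satisfies $|\Omega|\ge5$ and $\mathrm{Alt}(\Omega)\le K$.*

*Proof.* Order the sets $W_b$. Let $L_b$ consist of the restrictions to $W_b$ of the elements of $K$ that act trivially on all later sets. Define $L'_b$ likewise, with earlier sets in place of later ones. Both groups are normal in the restriction $K|_{W_b}$, and
$$|K|=\prod_b|L_b|=\prod_b|L'_b|.$$
Hence for some $b$, writing $m=m_b$,
$$[\mathrm{Sym}(W_b):L_b]\cdot[\mathrm{Sym}(W_b):L'_b]<(c_23^m/m)^2. \tag{5}$$

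In particular, $L=L_b\cap L'_b$ has index at most $9^m$. Let $\Omega_1,\dots,\Omega_a$ be its classes of size at least $\delta m$, and let $R$ be the rest of $W_b$. Then $a\le1/\delta$, and $|R|\le m/15$ by Lemma 8.

Take $\sigma,\sigma'\in\mathrm{Alt}(\Omega_j)$. Lift $\sigma$ to an element of $K$ that is trivial on the later sets, and $\sigma'$ to one that is trivial on the earlier sets. The commutator of the lifts acts as $[\sigma,\sigma']$ on $W_b$ and trivially elsewhere. Commutators generate $\mathrm{Alt}(\Omega_j)$ because $|\Omega_j|\ge5$. Therefore $\mathrm{Alt}(\Omega_j)\le K$.

It remains to show that the partition into the $\Omega_j$ and the singletons of $R$ is coarse. Suppose its sizes are dominated by $\mu=\mu(r,s)$ for an admissible pair. Then $\mu$ also dominates $\nu=(|\Omega_1|,\dots,|\Omega_a|,|R|)$. Indeed, only sums of at most three entries need checking, and $|R|\le\mu_3$ by Lemma 6.

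The group $K|_{W_b}$ normalizes $L$, so it permutes the $\Omega_j$. By (1) and Lemma 6, its index in $\mathrm{Sym}(W_b)$ is at least $\binom m\nu/a!\ge c_23^m/m$. Since it contains both $L_b$ and $L'_b$, this contradicts (5). □

### 4.5 COMPLETING THE PROOF

*Proof of Theorem 2.* Suppose $N<\prod_b(c_23^{m_b}/m_b)$. Let $\Lambda^b$ be the certificate for $W_b$. Define a linear functional $\Lambda$ on $\mathbb R[\xi]$ by
$$\Lambda\big(\xi_1(X_1)\cdots\xi_4(X_4)\big)=\prod_b\Lambda^b_{(X_1\cap W_b,\dots,X_4\cap W_b)},$$
and let it vanish on all other monomials. A sunflower on $W$ is an independent choice of a sunflower on each $W_b$. Thus $\Lambda(T)\ne0$ by Lemma 7(a).

We claim that $\Lambda$ vanishes on $\mathcal I$. Let $\ell\ell'$ be a cheap product, with both forms fixed by a subgroup $K$ of index at most $N$, and let $M$ be any polynomial. The coefficient of $\xi_1(X_1)\cdots\xi_4(X_4)$ in $\ell\ell'M$ is a sum, over $i\ne j$, of terms
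$$\alpha_i(X_i)\,\alpha'_j(X_j)\,\gamma_{ij}(\text{the other two sets}),$$
where $\alpha_i$ and $\alpha'_j$ are $K$-invariant.

Take the set $W_b$ and the coarse partition given by Lemma 9, and fix the portions of $X_1,\dots,X_4$ outside $W_b$. An alternating group on at least five points is transitive on the subsets of each size. Hence $\alpha_i$ and $\alpha'_j$ now depend only on the sizes of intersections with the parts. By Lemma 7(b), the sum over the portions inside $W_b$ is zero. So $\Lambda(\ell\ell'M)=0$, which proves the claim.

By Lemma 5, $\Lambda$ vanishes on the Taylor polynomial of every gate, for every $\eta>0$. Let $Q$ be the function to be computed. Its defining formula is smooth near $\theta(0)$, because $Z_\rho(\theta(0))>0$. Letting $\eta\to0$, we conclude that $\Lambda$ vanishes on the Taylor polynomial of $Q(\theta(\xi))$.

By Lemma 4, that polynomial is, in the three cases,
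$$\rho_0+\rho_1T,\qquad \log\rho_0+(\rho_1/\rho_0)T,\qquad 1-(\rho_1/\rho_0)T.$$
Each contradicts $\Lambda(T)\ne0$. □

### 4.6 APPROXIMATION

When the output is a polynomial, as it is for circuits using only $+$, $-$, and $\times$, approximation does not help.

**Theorem 10.** *Let $P$ be a $\Gamma$-invariant polynomial. Suppose that, for some finite $A\ge1$, we have $Z_\rho/A\le P\le AZ_\rho$ on all positive inputs. Then the bound of Theorem 2 holds for $\Gamma$-symmetric smooth circuits computing $P$.*

*Proof.* Change $x_V$ to zero in $\theta$, and put $P^*=P(\theta(\xi))$. By continuity, $\rho_1T/A\le P^*\le A\rho_1T$ for $\xi\ge0$. Growth along rays shows that $P^*$ has degree at most four.

If a set of variables supports no monomial of $T$, then $P^*$ vanishes when all other variables are zero. Hence every monomial of $P^*$ is divisible by, and thus equal to, a monomial of $T$. Since $\Gamma_W$ is transitive on sunflowers, $P^*$ is a nonzero multiple of $T$. The proof of Theorem 2 now applies with $Q=P$. □

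## 5 CONSTRUCTING THE CERTIFICATE

We use the notation of Sect. 4.3. We first construct a form in three variables, one for each pairing of the four arguments. We then substitute invariants of an array for the variables. Indices in $\{1,2,3\}$ are read cyclically.

### 5.1 INTERPOLATION

For variables $z_1,z_2,z_3$, put
$$u_i=z_{i+1}+z_{i+2},\qquad w_i=z_{i+1}-z_{i+2}.$$
For each $i$, a form of degree $d$ has a unique *$i$th expansion* in the monomials $z_i^{d-r-s}u_i^rw_i^s$.

**Lemma 11.** *There is a real form $F$ of degree $d=11k+1$ with $F(1,1,1)=1$ such that only admissible pairs $(r,s)$ occur in its three expansions.*

*Proof.* Call a position $(i,r,s)$ *bad* if $(r,s)$ is not admissible. Call $r+s$ its *order* and $r+2s$ its *weight*. There are three types of bad positions:

- Type I: $s<k$ and $r+5s<11k$.
- Type II: $s\ge k$ and $r+s<5k$.
- Type III: $s\ge k$, $r+s\ge5k$, and $r+2s<8k$.

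The list is exhaustive. If $s<k$, the last inequality in (3) implies the other two. If $s\ge k$, the second implies the last.

Arrange the bad positions by type. Within type I, sort by $s$ and then by $r$. Sort type II by order and type III by weight. Break ties arbitrarily.

A *corrector* for a bad position is a form of degree $d$ that vanishes at $(1,1,1)$, has a nonzero coefficient at that position, and has a zero coefficient at every earlier bad position. Given correctors, we start from $z_1^d$ and clear the bad positions one at a time. This yields $F$.

By cyclic symmetry it suffices to construct a corrector for $(1,r,s)$. Each of ours is divisible by $w_2w_3$, so it vanishes at $(1,1,1)$. To read off the $i$th expansion we set $z_i=1$, and we write $(r',s')$ for the exponents of a term. In the first expansion, $w_2w_3$ has constant term $-1$. In the other two, $z_1$ is a linear form in $u_i$ and $w_i$.

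*Type I.* Take
$$u_1^r\,w_1^s\,(w_2w_3)^{s+1}\,z_1^{d-r-3s-2}.$$
The last exponent is nonnegative, since $r+3s\le11k-1$. The first expansion contains $(r,s)$, and all its terms have $r'\ge r$ and $s'\ge s$. In the other expansions $s'\ge s+1$. Thus every other bad position that occurs comes later.

*Type II.* Take
$$u_1^r\,w_1^s\,(w_2w_3)^k\,z_1^{d-r-s-2k}.$$
In all three expansions $s'\ge k$, so type I does not occur. In the first, $(r,s)$ is the unique term of least order. The exponent of $z_1$ exceeds $4k$, so all terms of the other expansions have order greater than $5k$.

*Type III.* Put $l=r+s-5k\ge0$ and $e=10k-r-2s>2k$. Let
$$E=z_1u_1-z_2z_3=z_1z_3-z_2w_2=z_1z_2+z_3w_3,$$
and take
$$w_1^s\,(w_2w_3)^k\,(z_2z_3)^l\,E^e\,z_1^{s-k+1}.$$
Its degree is $d$, because $l+e=5k-s$. Again $s'\ge k$ in all three expansions.

In the first expansion, $z_2z_3=(u_1^2-w_1^2)/4$ and $E=u_1-z_2z_3$. Since $2l+e=r$, every term has order at least $r+s\ge5k$, and $(r,s)$ is the unique term of least weight.

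In the other expansions, the terms of $z_1$ and $z_2z_3$ have order and weight at least one. The terms of $E$ and $w_2w_3$ have order at least one and weight at least two. Every term of the product therefore has order at least
$$k+l+e+(s-k+1)=5k+1$$
and weight at least
$$2k+l+2e+(s-k+1)=6k+1+e>8k.$$
None of these terms is bad. □

### 5.2 INVARIANTS

Let $t=(t_{e_1e_2e_3e_4})$ be an array indexed by $\{0,1\}^4$. Arrange its entries in three $4\times4$ matrices $A_1,A_2,A_3$, whose row and column indices are, respectively,
$$(e_1e_2,\ e_3e_4),\qquad(e_1e_3,\ e_4e_2),\qquad(e_1e_4,\ e_2e_3).$$
Let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)^{\otimes2}$ and $B_i=A_iJA_i^{\mathsf T}J$. Define
$$H=\operatorname{tr}B_1,\qquad \Delta_i=\det A_i,\qquad D_i=\text{the sum of the principal }3\times3\text{ minors of }B_i.$$
These forms have degrees 2, 4, and 6. They are invariant under the action of $\mathrm{SL}_2$ on each of the four indices, because $g\otimes g'$ preserves $J$ and has determinant one for $g,g'\in\mathrm{SL}_2$.

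Relations of the following kind are due to Luque and Thibon (2003). We verify them in our normalization.

**Lemma 12.** *We have $D_{i+2}-D_{i+1}=H\Delta_i$ for $i=1,2,3$.*

*Proof.* Consider the arrays with
$$t_{0000}=t_{1111}=\beta_0,\quad t_{0011}=t_{1100}=\beta_1,\quad t_{0101}=t_{1010}=\beta_2,\quad t_{0110}=t_{1001}=\beta_3,$$
and all other entries zero. Their images under $\mathrm{SL}_2(\mathbb C)^4$ are dense in the space of all complex arrays (Verstraete et al. 2002). It thus suffices to check the identity on them.

For such an array, $A_i$ is the direct sum of
$$\begin{pmatrix}\beta_0&\beta_i\\\beta_i&\beta_0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\beta_{i+1}&\beta_{i+2}\\\beta_{i+2}&\beta_{i+1}\end{pmatrix}$$
on the indices $\{00,11\}$ and $\{01,10\}$. It commutes with $J$, so $B_i=A_i^2$. With $a_j=\beta_j^2$ we get
$$
\begin{aligned}
H&=2(a_0+a_1+a_2+a_3),\\
\Delta_i&=(a_0-a_i)(a_{i+1}-a_{i+2}),\\
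D_i&=2(a_0-a_i)^2(a_{i+1}+a_{i+2})+2(a_{i+1}-a_{i+2})^2(a_0+a_i).
\end{aligned}
$$
The identity follows by expanding. □

Now substitute $z_i=(D_{i+1}+D_{i+2}-D_i)/2$. By Lemma 12,
$$u_i=D_i,\qquad w_i=H\Delta_i. \tag{6}$$
With $F$ from Lemma 11, let $\Phi(t)=F(z_1,z_2,z_3)$. This is an invariant form of degree $6d=m$.

### 5.3 VERIFYING THE CERTIFICATE

*Proof of Lemma 7.* For a tuple $X$ and a node $v$, let $X(v)\in\{0,1\}^4$ record which of the four sets contain $v$. Monomials of degree $m$ in $t$ correspond to the $\mathrm{Sym}(W)$-orbits of tuples. So there are unique numbers $\Lambda_X$, constant on these orbits, such that
$$\Phi(t)=\sum_X\Lambda_X\prod_{v\in W}t_{X(v)}. \tag{7}$$

*Part (a).* Invariance under the diagonal matrices in $\mathrm{SL}_2$ shows that $\Lambda_X=0$ unless every $X_i$ is a half. The sum over sunflowers is therefore $\Phi(t^*)$, where $t^*$ is one at $1111$, $1000$, $0100$, $0010$, $0001$ and zero elsewhere.

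At $t^*$ the three matrices $A_i$ are equal and symmetric. On the standard basis, $A_iJ$ acts by
$$\mathbf e_{00}\mapsto\mathbf e_{11}\mapsto\mathbf e_{01}+\mathbf e_{10}\mapsto-2\mathbf e_{00},\qquad \mathbf e_{01}-\mathbf e_{10}\mapsto0.$$
Its eigenvalues are zero and the three cube roots of $-2$. Since $B_i=(A_iJ)^2$, we get $D_i=4$ and $z_i=2$. Hence $\Phi(t^*)=2^d\ne0$.

*Part (b).* Let the coarse partition have parts $\Omega_1,\dots,\Omega_a$, with list of sizes $\nu$. The functions $\Lambda$, $\alpha$, and $\alpha'$ are invariant under $\prod_j\mathrm{Sym}(\Omega_j)$. By averaging, we may assume that $\gamma$ is too.

Symmetric tensors are spanned by tensor powers of vectors. Apply this fact within each part, separately to $\alpha$, $\alpha'$, and $\gamma$. By linearity it suffices to prove (4) when
$$\alpha(X_1)\alpha'(X_2)\gamma(X_3,X_4)=\prod_j\prod_{v\in\Omega_j}t^{(j)}_{X(v)},\qquad t^{(j)}=p_j\otimes p'_j\otimes M_j,$$
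for vectors $p_j,p'_j\in\mathbb R^2$ and $2\times2$ matrices $M_j$.

Put $t=\sum_j\lambda_jt^{(j)}$, with indeterminates $\lambda_j$. By (7), the coefficient of $\prod_j\lambda_j^{\nu_j}$ in $\Phi(t)$ is $\binom m\nu$ times the sum in (4). We show that this monomial cannot occur.

We need two degree bounds. First, $A_1(t)$ is a sum of matrices of rank at most one, each scaled by its own $\lambda_j$. Every minor of $A_1(t)$ therefore has degree at most one in each $\lambda_j$. This covers $\Delta_1$. It also gives degree at most two for $D_1$, which by the Cauchy–Binet formula is a quadratic form in the $3\times3$ minors of $A_1$.

Second, an invariant form of degree $2h$ has degree at most $h$ in each $\lambda_j$. To see this, act on the first index so that $p_j$ becomes a multiple of $(1,0)$. Then $\lambda_j$ appears only in entries with first index zero. By invariance under diagonal matrices, each monomial of the form contains exactly $h$ such entries. This covers $H$ and $z_1$.

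By (6), the total degree of a monomial in any one, two, or three of the $\lambda_j$ is bounded as follows.

| form | one variable | two variables | three variables |
|---|---|---|---|
| $z_1$ | $3$ | $6$ | $6$ |
| $u_1=D_1$ | $2$ | $4$ | $6$ |
| $w_1=H\Delta_1$ | $1+1$ | $2+2$ | $2+3$ |
| $z_1^{d-r-s}u_1^rw_1^s$ | $3d-r-s$ | $6d-2r-2s$ | $6d-s$ |

The last row lists the first three partial sums of $\mu(r,s)$. By the first expansion of $F$, the exponent list of every monomial of $\Phi(t)$ is thus dominated by $\mu(r,s)$ for some admissible pair. The list $\nu$ is not, which proves (4).

Any two of the four indices form either the row index or the column index of some $A_i$. The same argument, with the $i$th expansion of $F$, covers every other assignment of the arguments. □

## 6 CONCLUDING REMARKS

Among fully symmetric smooth circuits, the $O(n^33^n)$ bound of Kangas et al. (2015) can be improved by at most a factor of $O(n^4)$. A smooth circuit with a smaller base must break symmetry almost everywhere: it cannot even be symmetric within blocks of a sufficiently large constant size.

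The result has three limitations. It is asymptotic, and our constant $c$ is too small to say anything about 20 nodes. It treats the local scores as arbitrary positive inputs, so it does not constrain algorithms that exploit a particular likelihood. It also does not cover comparisons, rounding, or randomization.

Two questions seem the most natural. Our instances have cliques of about $n/2$ nodes; what is the optimal base for symmetric circuits when the cliques are limited to a smaller fraction of the nodes? And can a circuit without symmetry evaluate the sunflower polynomial on $m$ nodes with $O((3-\varepsilon)^m)$ binary arithmetic operations? By Lemma 4, any division-free circuit for $Z_\rho$ with a base below 3 would provide one.
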